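# Finite-Time Distributed Consensus Averaging with Fixed Weights on Tree Networks: Two Registers at One Node Suffice

Claude

*Autonomous unpublished manuscript*

*Abstract*—On a tree with $N$ nodes, every memoryless linear averaging algorithm with fixed real weights is symmetric, and its convergence factor is at least $1-4/(N+1)$. We show that a change at a single node removes this barrier. Let a centroid of the tree store two additional real numbers, while all other nodes keep the usual memoryless iteration. Then fixed real weights exist for which every node holds the exact average after $N+1$ steps. More generally, every convergent spectrum closed under conjugation can be assigned. By passing to a spanning tree, the result holds on every connected undirected network.

Extra links can replace the extra memory. One link suffices for a perfect binary tree of any depth. For a connected network with maximum degree $\Delta$ and at least four nodes, $\lceil \Delta/2\rceil+9$ links suffice, and some trees need at least $\Delta/4$. The weights may be negative and arithmetic is assumed exact. The proof uses topological degree and gives existence of the weights, not formulas for them.

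## I. INTRODUCTION

Averaging the values held by the nodes of a network is a basic step in data fusion, load balancing and multi-agent coordination. In the simplest algorithm, each node repeatedly replaces its value by a fixed linear combination of its own value and those of its neighbors. Xiao and Boyd [1] asked for the weights that converge fastest. They showed that the symmetric problem is a semidefinite program, whereas minimizing the asymptotic convergence factor over all real weights is not convex.

Jafarizadeh [2] solved the symmetric problem on perfect and complete $n$-ary trees. With Jamalipour, he also treated several kinds of branches of an arbitrary network [3] and stars with several central nodes [4]. The optimal convergence factors in [2] approach one as the tree grows. Asymmetry does not help, because preserving the average forces the two weights on each edge of a tree to agree. Asymmetric weights can be much faster if a nonuniform average is accepted [5], but for the true average on a path even smooth nonlinear memoryless rules are slow [6].

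The known remedies change the algorithm throughout the network. Convergence can be accelerated by memory or polynomial filtering at every node [7, 8]. The exact average can be reached in finitely many steps by storing a history at each node [9], by keeping a message on each edge of a tree [10], or by changing the weights over time [11, 12]. A single fixed matrix reaches it on specially designed topologies such as de Bruijn graphs [13].

This paper shows that a very small change is enough. Two additional real numbers, stored at one node, allow fixed real weights to reach the exact average on any connected undirected network in $N+1$ steps. Without any memory, the same effect is obtained by adding a number of links that depends on the maximum degree but not on $N$. For every tree, we determine the number of links needed to assign the spectrum, up to a factor of two and an additive constant.

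Choosing the weights is a multiplicative inverse eigenvalue problem. Friedland [14] solved such problems over the complex numbers when all principal minors are nonzero. Here the solution must be real. We use weights of widely separated sizes, an idea of Fisher and Fuller [15]. We compute a real degree at a polynomial with widely separated roots, as Eremenko and Gabrielov did for Wronski maps [16]. The degree of our full map can vanish, so we restrict it to a region in which the eigenvalues of sibling subtrees keep a fixed order. The two registers make the degree on that region odd.

Section II fixes notation and states the standard tools. Section III presents the results, Section IV proves them, and Section V concludes.

## II. PRELIMINARIES

This section defines the algorithms and collects the facts used later.

### A. Distributed Consensus

A network is a connected undirected graph with $N\ge2$ nodes. Node $v$ starts with a real value $x_v(0)$. Updates are synchronous and exact.

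An *averaging matrix* is a real $N\times N$ matrix $W$ such that $W_{vv'}=0$ for distinct nonadjacent nodes and

$$W\mathbf 1=\mathbf 1,\qquad \mathbf 1^TW=\mathbf 1^T. \tag{1}$$

Condition (1) is necessary for $x(t+1)=Wx(t)$ to converge to the average from every initial state [1]. The *convergence factor* $\rho$ is the spectral radius of $W-\mathbf 1\mathbf 1^T/N$. For symmetric $W$, it is the second largest eigenvalue modulus minimized in [2].

A polynomial is *admissible* if it is real and monic and has no root in $[1,\infty)$. This includes every real monic polynomial with all roots in the open unit disc. A network is *assignable* if, for each admissible $f$ of degree $N-1$, some averaging matrix has characteristic polynomial $(z-1)f(z)$.

For $f(z)=z^{N-1}$, the Cayley–Hamilton theorem gives $(W-I)W^{N-1}=0$. The eigenvalue one is simple, so (1) gives $W^{N-1}=\mathbf 1\mathbf 1^T/N$. An assignable network therefore reaches the exact average in $N-1$ steps.

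### B. Trees and Registers

The *branches* of a tree at a node $o$ are the components left when $o$ is deleted. Every tree has a *centroid*, a node whose branches all have at most $N/2$ nodes. Following [2], a *complete $n$-ary tree* of depth $m$ has $n_i$ children at each node of depth $i-1$, for $1\le i\le m$. It is *perfect* if all $n_i$ are equal.

In a *scheme with $q$ registers at $o$*, every node $v\ne o$ of the tree runs the usual iteration

$$x_v(t+1)=x_v(t)+\sum_{v'\sim v}\omega_{vv'}\big(x_{v'}(t)-x_v(t)\big), \tag{2}$$

with one fixed real weight $\omega_{vv'}=\omega_{v'v}$ per edge. Node $o$ holds $x_o$ and $q$ further numbers, all initialized to $x_o(0)$. At each step it replaces them by fixed linear combinations of these numbers and its neighbors' values. It transmits only $x_o$.

Such a scheme is described by a matrix of order $N+q$. It is *average preserving* if it fixes constant states and conserves the sum of the $x_v$, $v\neq o$, plus the mean of the $q+1$ numbers at $o$. As above, the characteristic polynomial $(z-1)z^{N+q-1}$ then gives the exact average after $N+q-1$ steps.

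### C. Algebraic and Topological Tools

*Bézout's bound* [17]. Let $F_1,\dots,F_\nu$ be homogeneous polynomials in $\nu$ variables, with $\deg F_k=k$, whose only common complex zero is the origin. Then each system $F_k(w)=f_k$, $1\le k\le\nu$, has at most $\nu!$ complex solutions.

*Brouwer degree* [18]. Let $O\subset\mathbf R^\nu$ be bounded and open, and let $F:\mathbf R^\nu\to\mathbf R^\nu$ be smooth. Let $U$ be a connected open set disjoint from $F(\partial O)$. If some point of $U$ has an odd number of preimages in $O$, all with nonsingular Jacobian, then $U\subset F(O)$.

*Ostrowski's theorem* [19]. Let $C$ be real and invertible, and let $w$ be a positive vector. The $i$-th largest eigenvalue of $C\operatorname{diag}(w)C^T$, divided by the $i$-th largest entry of $w$, lies between $\sigma_{\min}(C)^2$ and $\sigma_{\max}(C)^2$.

*Jacobi's identity* [19]. If $X$ is invertible and $S,Z$ are complementary index sets, then $\det X_{S,S}=\det X\cdot\det (X^{-1})_{Z,Z}$.

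## III. MAIN RESULTS

This section states the results for registers and for links, followed by the lower bounds. All proofs are in Section IV.

### A. Two Registers at One Node

***Theorem 1.*** *Take any connected network, any spanning tree, and a centroid $o$ of that tree. For every admissible $f$ of degree $N+1$, there is an average preserving scheme with two registers at $o$ whose characteristic polynomial is $(z-1)f(z)$. In particular, fixed real weights exist for which every node holds the exact average after $N+1$ steps.*

*Suppose the branches at $o$ split into two groups whose total sizes differ by at most one. Then the same holds with one register, and with $N$ in place of $N+1$.*

### B. Memoryless Networks

A single triangle can make a network assignable even when every other edge is a bridge.

***Theorem 2.*** *Let $T'$ and $T''$ be disjoint rooted trees whose sizes differ by at most one. Join their roots to each other and to one further node. The resulting network is assignable.*

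The two trees need not have the same shape. In particular, a perfect binary tree becomes assignable when the two children of its root are linked.

A *three-cored star* consists of core nodes $0,1,2$, the edges $\{0,1\}$ and $\{0,2\}$, and one or more rooted trees, called its branches. The root of each branch is joined to all three core nodes.

***Theorem 3.*** *A three-cored star with $N$ nodes is assignable if every branch has at most $N/2$ nodes. It is not assignable if some branch has more than $N/2+1$ nodes.*

For a tree $T$ with centroid $o$, let $b(T)$ be the least number of branches at $o$ whose removal leaves at most $N/2$ nodes in the other branches. Removing the largest branches first shows that $b(T)\le\lceil\deg(o)/2\rceil$.

***Theorem 4.*** *Let $N\ge4$.*

*(a) The least number $k(T)$ of added links that makes a tree $T$ assignable satisfies*
$$b(T)/2\le k(T)\le b(T)+9.$$

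*(b) Every connected network of maximum degree $\Delta$ can be made assignable by adding at most $\lceil\Delta/2\rceil+9$ links. Alternatively, at most $6\Delta$ links suffice, each joining nodes at distance at most three.*

*(c) Let $T$ consist of $\Delta\ge2$ paths, each with $m\ge\Delta+1$ nodes, attached by their ends to a central node. If, after $k$ links are added, some averaging matrix reaches the exact average in finite time, then $k\ge\Delta/4$.*

### C. Lower Bounds

A *pendant forest* at a node $o$ is a union of components of the network minus $o$, each of which is a tree joined to $o$ by exactly one edge.

***Theorem 5.*** *(a) On a tree, every averaging matrix is symmetric and has $\rho\ge1-4/(N+1)$.*

*(b) Suppose a network has a pendant forest with $p$ nodes, of which $\ell$ have degree one in the network. If the network is assignable, then $p\le N/2$. If an averaging matrix satisfies $W^t=\mathbf 1\mathbf 1^T/N$, then*
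$$p-\ell\le\min\{t,\ N-p\}.$$

Consider a perfect binary tree of depth at least two with the link described after Theorem 2. Taking $p=(N-3)/2$ and $\ell=(N+1)/4$ gives $t\ge(N-7)/4$. Thus $N-1$ steps is the optimal order on that network.

Table 1 applies these results to the trees of [2].

| Assumption | Addition | Result |
|---|---|---|
| $n_1\ge2$ | none | $\rho\ge1-4/(N+1)$ |
| $n_1=2$ | one link | exact average in $N-1$ steps |
| $n_1\ge2$, $N\ge4$ | at most $\lceil n_1/2\rceil+9$ links | exact average in $N-1$ steps |
| $n_1$ even | one register at the root | exact average in $N$ steps |
| $n_1\ge2$ | two registers at the root | exact average in $N+1$ steps |

Table 1. Fixed-weight averaging on complete $n$-ary trees.

## IV. PROOFS OF MAIN RESULTS

We first construct a family of matrices that covers both registers and links. We then reduce spectrum assignment to a parity count and carry out that count.

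### A. A Family of Weight Matrices

Let $q\in\{1,2\}$. Take *core nodes* $0,\dots,q$ and disjoint rooted trees $T_1,\dots,T_d$, with roots $r_i$ and sizes $N_i$. The nodes of these trees are the *branch nodes*. Put

$$M=\sum_iN_i\ge1,\qquad \nu=M+q.$$

Each node $v\ne0$ has a parent $v^-$. The parent of each $r_i$, and of each core node other than $0$, is node $0$. The other parents are those in the trees.

Give each branch node mass $1$ and each core node mass $\mu$, a positive rational number. Let $\Pi$ be the diagonal matrix of masses. For each $i$, choose a real vector $\gamma_i$ supported on the core, with entries summing to $1$. Writing $e_v$ for the coordinate vectors, define for $v\ne0$

$$\beta_v=e_v-e_{v^-},\qquad
\alpha_v=\begin{cases}e_{r_i}-\gamma_i,&v=r_i,\\ \beta_v,&\text{otherwise.}\end{cases}$$

Choose signs $\varepsilon_v=\pm1$, with $\varepsilon_v=1$ on all branch nodes. For $w\in\mathbf R^\nu$, set

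$$W(w)=I+L(w),\qquad L(w)=\Pi^{-1}\sum_{v\ne0}\varepsilon_vw_v\,\alpha_v\beta_v^T. \tag{3}$$

Three properties follow directly.

1. $W\mathbf 1=\mathbf 1$ and $\mathbf 1^T\Pi W=\mathbf 1^T\Pi$.
2. Every branch node follows (2), with weight $-w_v$ on the edge $\{v,v^-\}$. The only core value read by a branch node is $x_0$.
3. Node $0$ reads only core nodes and roots. A core node $a\ne0$ reads only itself, node $0$, and the roots $r_i$ with $\gamma_i(a)\ne0$.

Interchanging the rectangular factors of $L$ and expanding in principal minors gives

$$\det(xI-L(w))=x\big(x^\nu+F_1(w)x^{\nu-1}+\dots+F_\nu(w)\big), \tag{4}$$

where

$$F_k(w)=(-1)^k\sum_{|S|=k}c(S)\prod_{v\in S}w_v,\qquad
c(S)=\Big(\prod_{v\in S}\varepsilon_v\Big)\det\big(\beta_v^T\Pi^{-1}\alpha_{v'}\big)_{v,v'\in S}.$$

Here $S$ ranges over sets of nodes other than $0$, and $c(\emptyset)=1$.

For such a set $S$, consider the spanning forest with edges $\{v,v^-\}$, $v\in S$. Let $s_i$ be the number of nodes of $T_i$ in the component containing $0$. Let $J$ be the set of core nodes in $S$.

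***Lemma 1.*** *The number $c(S)$ is a positive multiple of $\big(\prod_{a\in J}\varepsilon_a\big)\eta_J(s)$, where*

$$\eta_J(s)=\mu(1+|J|)+\sum_{i=1}^d s_i\sum_{a\in\{0\}\cup J}\gamma_i(a). \tag{5}$$

*Proof.* Let $Z$ be the set of nodes outside $S$, including $0$. Each component of the forest contains exactly one $z\in Z$. Call that component $C_z$.

Let $A$ be the square matrix with columns $\alpha_v$ for $v\in S$ and $e_z$ for $z\in Z$. Define $B$ in the same way from the $\beta_v$. List the core nodes first, and list parents before children. Both matrices are then triangular with unit diagonal. Jacobi's identity gives

$$\det(B^T\Pi^{-1}A)_{S,S}=\frac{\det(A^{-1}\Pi B^{-T})_{Z,Z}}{\det\Pi}.$$

For $z\in Z$, row $z$ of $B^{-1}$ is the indicator of $C_z$. Write $y_z^T$ for row $z$ of $A^{-1}$. It satisfies $y_z^T\alpha_v=0$ for $v\in S$, and $y_z(z')=\delta_{zz'}$ for $z'\in Z$.

If $z'\ne0$, every edge $\{v,v^-\}$ of $C_{z'}$ has $\alpha_v=\beta_v$. Hence $y_z$ equals $\delta_{zz'}$ throughout $C_{z'}$. Column $z'$ of $(A^{-1}\Pi B^{-T})_{Z,Z}$ therefore has only one nonzero entry. This entry is diagonal and equals the mass of $C_{z'}$.

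It remains to find the $(0,0)$ entry, which is the mass-weighted sum of $y_0$ over $C_0$. On the core, $y_0$ is the indicator of $\{0\}\cup J$. On $C_0\cap T_i$, it equals $\gamma_i^Ty_0$. The sum is therefore (5). ∎

### B. Eigenvalues of Sibling Subtrees

Let $\mathcal Q\subset\mathbf R^\nu$ consist of the vectors $(f_1,\dots,f_\nu)$ such that $x^\nu+f_1x^{\nu-1}+\dots+f_\nu$ is positive on $[0,\infty)$. This set is open and convex. Under $z=1+x$, it corresponds exactly to the admissible polynomials of degree $\nu$. With $F=(F_1,\dots,F_\nu)$, define the open set

$$\Omega=\{w\in(0,\infty)^\nu:\ F(w)\in\mathcal Q\}.$$

For a branch node $v$, let $T(v)$ consist of $v$ and its descendants. Let $D_v(w)$ be the principal submatrix of $L(w)$ on $T(v)$. By (3),

$$D_v(w)=C\operatorname{diag}(w_z)_{z\in T(v)}\,C^T, \tag{6}$$

where the columns of $C$ are the vectors $\beta_z$, $z\in T(v)$, restricted to $T(v)$. The matrix $C$ is triangular with unit diagonal. Thus $D_v(w)$ is symmetric and positive definite on $\Omega$.

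Distinct branch nodes with the same parent are *siblings*. In particular, the roots $r_i$ are siblings.

***Lemma 2.*** *If $w\in\Omega$ and $v,v'$ are siblings, then $D_v(w)$ and $D_{v'}(w)$ have no common eigenvalue.*

*Proof.* Suppose they share an eigenvalue $\lambda$, which must be positive. Extend corresponding eigenvectors $y,y'$ by zero to all nodes.

Outside the columns in $T(v)$, the rows of $L$ in $T(v)$ have nonzero entries only in column $v^-$. The same holds for $v'$. Both $y^T(L-\lambda I)$ and $y'^T(L-\lambda I)$ are therefore multiples of $e_{v^-}^T$.

Since $y$ and $y'$ are independent, some nonzero combination of them is a left eigenvector of $L$ with eigenvalue $\lambda$. By (4), this contradicts $F(w)\in\mathcal Q$. ∎

### C. A Parity Criterion

For an ordering $v_1,\dots,v_\nu$ of the nodes other than $0$, put $S_k=\{v_1,\dots,v_k\}$. Call the ordering *alternating* if

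$$(-1)^kc(S_k)>0\qquad(1\le k\le\nu).$$

By Lemma 1, each addition of a branch node in an alternating ordering changes the sign of $\eta_J(s)$. It must therefore change $s$. This requires all ancestors of that node within its branch to be present already. So, within each branch, parents precede children.

***Lemma 3.*** *Suppose that all $c(S)$ are nonzero. Suppose also that some ordering $\prec$ of the branch nodes is induced by an odd number of alternating orderings. Then, for every admissible $f$ of degree $\nu$, there is $w\in(0,\infty)^\nu$ with $\det(zI-W(w))=(z-1)f(z)$.*

*Proof.* **Step 1: solutions are bounded.** If $w\in\mathbf C^\nu$ has nonempty support $S$, then

$$F_{|S|}(w)=\pm c(S)\prod_{v\in S}w_v\ne0.$$

The origin is thus the only common zero of the $F_k$. Homogeneity and compactness of the unit sphere give a constant $K$ such that

$$\|w\|\le K\max_k|F_k(w)|^{1/k}. \tag{7}$$

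**Step 2: all solutions for one target.** For $\tau>0$, define $f^\tau$ by $f_k^\tau=\tau^{k(k+1)/2}$. Its entries are positive, so $f^\tau\in\mathcal Q$.

Fix any ordering $v_1,\dots,v_\nu$ and substitute $w_{v_i}=\tau^i\xi_i$. Among sets of size $k$, only $S_k$ contributes the lowest power of $\tau$. The equation $F(w)=f^\tau$ becomes

$$(-1)^kc(S_k)\,\xi_1\cdots\xi_k+\tau R_k(\xi,\tau)=1\qquad(1\le k\le\nu),$$

where the $R_k$ are real polynomials. At $\tau=0$, this system has the solution

$$\xi_k=-c(S_{k-1})/c(S_k), \tag{8}$$

and its Jacobian there is triangular and nonsingular. For small $\tau>0$, the implicit function theorem gives a real solution with nonsingular Jacobian, in which $|w_{v_k}|$ has exact order $\tau^k$.

Different orderings give different solutions. We obtain $\nu!$ of them, and Bézout's bound shows that there are no others. By (8), a solution is positive exactly when its ordering is alternating.

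**Step 3: separating the solutions.** Let $\lambda_i(D_v)$ denote the $i$-th largest eigenvalue. The *pattern* of $w\in\Omega$ records whether

$$\lambda_i(D_v(w))>\lambda_{i'}(D_{v'}(w)),$$

for all siblings $v,v'$ and all indices $i,i'$. By Lemma 2 and continuity of eigenvalues, the pattern is locally constant on $\Omega$.

Consider the solution attached to an alternating ordering, with $\tau$ small. By (6) and Ostrowski's theorem, the displayed inequality holds exactly when the $i$-th node of $T(v)$ in that ordering precedes the $i'$-th node of $T(v')$. The pattern therefore depends only on the induced ordering of the branch nodes.

Conversely, the pattern determines that ordering. Indeed, $v$ comes first in $T(v)$. By induction on height, the orderings of the subtrees of its children are determined, and the pattern specifies how they are interleaved. It also specifies how $T_1,\dots,T_d$ are interleaved.

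Fix such a small $\tau$, and let $\Omega_0\subset\Omega$ be the set of points having the pattern attached to $\prec$. This set is both open and closed in $\Omega$. By hypothesis, it contains an odd number of preimages of $f^\tau$.

**Step 4: changing the target.** Given $f^*\in\mathcal Q$, choose a bounded open convex set $U\subset\mathcal Q$ containing $f^*$ and $f^\tau$. The set $O=\Omega_0\cap F^{-1}(U)$ is open, and it is bounded by (7).

Suppose $w\in\overline O$ and $F(w)\in U$. Then $w\ge0$ and $F_\nu(w)>0$. Since $F_\nu$ is a multiple of the product of all coordinates, $w$ is strictly positive. Hence $w\in\Omega$. As $\Omega_0$ is closed in $\Omega$, we get $w\in O$.

Thus $U$ is disjoint from $F(\partial O)$. The Brouwer degree gives $f^*\in F(O)$. ∎

### D. Cores with Two and Three Nodes

***Lemma 4.*** *Let $q=1$. Suppose the branches split into a first group of total size $\lceil M/2\rceil$ and a second group of total size $\lfloor M/2\rfloor$. Then the $\gamma_i$ and $\varepsilon_1$ can be chosen to satisfy the hypotheses of Lemma 3. If $\mu=1$, one may take $\gamma_i=e_0$ throughout the second group.*

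*Proof.* Put $\delta=1/(M+1)$. Set $\gamma_i(0)=-\mu(1+\delta)$ in the first group and $\gamma_i(0)=\mu$ in the second. Set $\gamma_i(1)=1-\gamma_i(0)$. If $s'$ and $s''$ are the sums of the $s_i$ over the two groups, then

$$\eta_\emptyset=\mu(1+s''-s'-\delta s'),\qquad \eta_{\{1\}}=2\mu+s'+s''>0.$$

The first form is positive when $s'=0$. Otherwise $0<\delta s'<1$, so it is again nonzero.

Let $\prec$ take nodes from the two groups in turn, starting with the first and placing parents before children. After $k$ nodes, $\eta_\emptyset$ has sign $(-1)^k$.

Node $1$ must be last in any alternating ordering, because $\eta_{\{1\}}$ never changes sign. With $\varepsilon_1=(-1)^{M+1}$, exactly one alternating ordering induces $\prec$. ∎

In general, the branches cannot be split evenly. A third core node allows one branch to move from one group to the other partway through the ordering.

***Lemma 5.*** *Let $q=2$, and suppose $N_i\le\lceil M/2\rceil$ for all $i$. Then the $\gamma_i$, $\varepsilon_1$ and $\varepsilon_2$ can be chosen to satisfy the hypotheses of Lemma 3.*

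*Proof.* **The ordering.** Put $h=\lceil M/2\rceil$, and list the positions $1,\dots,M$ as

$$1,3,\dots,2h-1,\ 2,4,\dots.$$

Give the first $N_1$ entries of this list to $T_1$, the next $N_2$ to $T_2$, and so on. Fill the positions of each branch so that parents precede children. This defines $\prec$.

Let $T_j$ receive position $2h-1$. Branches with $i<j$ receive only odd positions, and those with $i>j$ receive only even positions. The branch $T_j$ receives the even positions $2,\dots,2u$, for some $u\ge0$. Its first odd position is

$$\kappa=2(h-N_j+u)+1>2u.$$

**The coefficients.** Define

$$X(s)=\sum_{i\ge j}s_i-\sum_{i<j}s_i,\qquad Y(s)=X(s)+2(u-s_j).$$

Choose the $\gamma_i$ so that

$$\eta_\emptyset=\mu(1+\sqrt2\,X),\qquad
\eta_{\{1\}}=2\mu\,\frac{1+2Y}{1+4u},\qquad
\eta_{\{1,2\}}=3\mu+\sum_is_i. \tag{9}$$

This is possible because the constant terms agree with (5). The first two forms prescribe $\gamma_i(0)$ and $\gamma_i(0)+\gamma_i(1)$. The third says that the entries of $\gamma_i$ sum to one. The remaining form is

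$$\eta_{\{2\}}=\eta_{\{1,2\}}+\eta_\emptyset-\eta_{\{1\}}. \tag{10}$$

None of the forms in (9) vanishes at a nonnegative integer vector $s$. The form (10) is irrational if $X\ne0$. If $X=0$, then $Y\le2u$, so $\eta_{\{1\}}\le2\mu$ and (10) is positive. Hence all $c(S)$ are nonzero.

**The signs along $\prec$.** Let $X_k$ and $Y_k$ be the values after the first $k$ branch nodes. Call the addition of the $k$-th branch node *step $k$*.

(i) Before step $\kappa$, odd steps decrease $X$ by one and even steps increase it by one. Thus $X_k$ alternates between $0$ and $-1$, and $\eta_\emptyset$ has sign $(-1)^k$ for $k<\kappa$. Since $X_{\kappa-1}=0$ and $X_\kappa=1$, its sign does not change at step $\kappa$.

(ii) We have $Y_{2u}=0$. After step $2u$, odd steps decrease $Y$ by one and even steps increase it by one. Thus $\eta_{\{1\}}$ has sign $(-1)^k$ for $k\ge2u$. If $u\ge1$, then $Y_{2u-1}=1$, so its sign does not change at step $2u$.

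(iii) At $k=\kappa-1$ and $k=\kappa$, we have $\eta_\emptyset>0$ and $\eta_{\{1\}}\le2\mu$. By (10), $\eta_{\{2\}}$ is positive at both points. The form $\eta_{\{1,2\}}$ is always positive.

**The count.** Consider an alternating ordering that induces $\prec$. Step $\kappa$ must change the sign, so (i) and (iii) force $J=\{1\}$ at that step. Node $2$ comes later. It must be last, since $\eta_{\{1,2\}}$ never changes sign. By (ii), node $1$ cannot precede step $2u$. It is therefore inserted after exactly $k$ branch nodes, where

$$2u\le k\le\kappa-1.$$

Conversely, take $\varepsilon_1=-1$ and $\varepsilon_2=(-1)^{M+1}$. Lemma 1, together with (i) and (ii), shows that every such $k$ gives an alternating ordering. Their number is $\kappa-2u$, which is odd. ∎

### E. Proof of Theorem 5

Let $\{v,v'\}$ be a bridge. On one side of it, subtract the sum of the column sums of $W$ from the sum of the row sums. By (1), this gives

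$$W_{vv'}=W_{v'v}. \tag{11}$$

**Part (a).** Symmetry follows from (11). We may assume $\rho\le1$. Let $o$ be a centroid, with branch roots $r_i$ and branch sizes $N_i$. Then

$$\sum_iW_{or_i}=(I-W)_{oo}\le1+\rho.$$

Some branch therefore has $W_{or_i}\le(1+\rho)N_i/(N-1)$. Its indicator vector $y$ satisfies

$$W_{or_i}=y^T(I-W)y\ge(1-\rho)N_i(1-N_i/N)\ge(1-\rho)N_i/2.$$

Hence $(1-\rho)(N-1)\le2(1+\rho)$, which is the stated bound.

**Part (b).** Let the forest be pendant at $o$. Let $R$ consist of the $r=N-p-1$ nodes outside the forest and different from $o$. By (11), the principal submatrix $D$ of $W$ on the forest is symmetric, and its couplings to and from $o$ are given by the same vector $g$. Write

$$H(z)=g^T(zI-D)^{-1}g=\sum_{i=1}^{\sigma}\frac{a_i}{z-\theta_i},$$

with $a_i>0$ and distinct real $\theta_i$.

Let $\mathcal H$ be the orthogonal complement of the span of $g,Dg,D^2g,\dots$. It is invariant under $D$ and has dimension $p-\sigma$. Let $P_0$ and $P_1$ be the characteristic polynomials of the principal submatrices of $W$ on $R$ and on $R\cup\{o\}$. A Schur complement gives

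$$\det(zI-W)=\det(zI-D|_{\mathcal H})\,\psi(z),\qquad
\psi=(P_1-HP_0)\prod_{i=1}^{\sigma}(z-\theta_i). \tag{12}$$

We claim that $\psi$ has at least $\sigma+1-r$ distinct real roots. Suppose exactly $\sigma_0$ of the $\theta_i$ are roots of $P_0$. These are also roots of $\psi$. The other $\theta_i$ divide the real line into $\sigma-\sigma_0+1$ open intervals.

On each interval, $P_1/P_0-H$ tends to $-\infty$ at the left end and to $+\infty$ at the right end. So an interval that contains no root of $P_0$ contains a root of $\psi$. An interval without a root of $\psi$ must therefore contain one of the at most $r-\sigma_0$ roots of $P_0$ that differ from all $\theta_i$. This proves the claim.

The first factor in (12) has only real roots. Thus $W$ has at least $p+1-r=2p+2-N$ real eigenvalues, counted with multiplicity. On an assignable network, we can choose $f$ with at most one real root, counted with multiplicity. Hence $2p+2-N\le2$, that is, $p\le N/2$.

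Now suppose $W^t=\mathbf 1\mathbf 1^T/N$. The only eigenvalues are $0$ and $1$, so the claim gives $\sigma\le r+1=N-p$.

No bridge has weight zero, since otherwise $W^t$ would be block diagonal. A vector in $\ker D$ that vanishes at the $\ell$ leaves must therefore vanish throughout the forest. This follows by induction on height, using the equation at a child to determine the value at its parent. Thus $\dim\ker D\le\ell$.

On vectors $y\in\mathcal H$, extended by zero, $W$ acts as $D$. The vector $W^ty$ is constant and vanishes at $o$, so $D^ty=0$. Symmetry gives $Dy=0$. Hence $p-\sigma\le\ell$, and so $p-\ell\le N-p$.

Finally, give the forest any initial vector $y$, and choose the other initial values so that the total is zero. At time $t$, the values on the forest are

$$0=D^ty+\sum_{k=0}^{t-1}x_o(k)\,D^{t-1-k}g.$$

The range of $D^t$ thus has dimension at most $t$. Therefore $t\ge\operatorname{rank}D^t=\operatorname{rank}D\ge p-\ell$. ∎

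### F. Proofs of Theorems 1–4

*Proof of Theorem 1.* Let the $T_i$ be the branches at $o$. Then $M=N-1$ and $N_i\le\lfloor N/2\rfloor=\lceil M/2\rceil$.

Take $q=2$ and $\mu=1/3$. Store all three core values at $o$, with $x_0=x_o$. The three properties following (3) show that $W(w)$ is an average preserving scheme with two registers. Lemmas 5 and 3 assign its characteristic polynomial.

For one register, take $q=1$ and $\mu=1/2$, and use Lemma 4 in place of Lemma 5. ∎

*Proof of Theorem 2.* Assume $|T''|\le|T'|\le|T''|+1$. Take $q=1$ and $\mu=1$. Let node $0$ be the root of $T'$, and let node $1$ be the further node.

The first group consists of $T''$ alone. The second consists of the branches of $T'$ at its root, and has total size $|T''|$ or $|T''|-1$. Apply Lemmas 4 and 3. Since $\gamma_i=e_0$ in the second group, $W(w)$ uses only edges of the given network. ∎

*Proof of Theorem 3.* Here $M=N-3$, so $\lceil M/2\rceil=\lfloor N/2\rfloor-1$. If no branch exceeds this size, apply Lemmas 5 and 3 with $\mu=1$.

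Suppose instead that a branch $T'$ has exactly $\lfloor N/2\rfloor$ nodes. Deleting $T'$ and node $1$ leaves a connected graph on $\lceil N/2\rceil-1$ nodes. Choose a spanning tree $T''$ of that graph, rooted at $0$. The root of $T'$ forms a triangle with nodes $0$ and $1$, so Theorem 2 applies. Unused edges receive weight zero.

If a branch has more than $N/2+1$ nodes, its nonroot nodes form a pendant forest with more than $N/2$ nodes. Theorem 5(b) then excludes assignability. ∎

*Proof of Theorem 4.* (a) Any $k$ added links touch at most $2k$ branches at the centroid. The untouched branches form a pendant forest. If the new network is assignable, Theorem 5(b) gives $b(T)\le2k$.

For the upper bound, detach the $b(T)$ branches in the definition of $b(T)$. Each has at most $N/2$ nodes, and the remaining tree has at most $N/2+1$. Remove a leaf from that remaining tree. Then twice remove a leaf from any nonempty part, counting an isolated node as a leaf. The three removed nodes will form the core.

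We now have $d$ trees, where $1\le d\le b(T)+1$, each with at most $N/2$ nodes. While at least four remain, join the two smallest by a link. The joined tree has at most $(N-3)/2$ nodes. Complete the remaining trees to a three-cored star, using at most three links per tree and two in the core. At most $d+8\le b(T)+9$ links have been added, and Theorem 3 applies.

(b) Applying (a) to a spanning tree gives the first bound. For the second, take a centroid of that tree as node $0$, and two of its neighbors in the tree as nodes $1$ and $2$. Deleting these three nodes from the tree leaves fewer than $3\Delta$ trees, each of size at most $N/2$. Each has a root adjacent to one core node. Join that root to the other two core nodes, which are at distance at most three, and apply Theorem 3.

(c) Suppose $d$ paths are untouched by the new links, so that $d\ge\Delta-2k$. Theorem 5(b), with $p=dm$ and $\ell=d$, gives

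$$d(2m-1)\le\Delta m+1.$$

If $2d\ge\Delta+1$, this implies $2m\le\Delta+3$, contrary to $m\ge\Delta+1$ and $\Delta\ge2$. Hence $d\le\Delta/2$ and $k\ge\Delta/4$. ∎

## V. CONCLUSION

No choice of fixed memoryless weights makes a large tree average quickly. Two additional numbers at one centroid are nevertheless enough for exact averaging in $N+1$ steps, on every connected undirected network. Without memory, the number of added links needed in the worst case is of the order of the maximum degree, and one link is enough for a perfect binary tree.

These are existence results in exact arithmetic. The weights given by the proof are negative on the edges inside the branches, and we have not bounded the intermediate values or the sensitivity to rounding. Such bounds remain to be found. It is also open whether one register always suffices, and whether the factor of two in Theorem 4(a) can be removed.
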